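\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ito}{I\times\Omega}
\newcommand{\ovl}{\overline{l}}
\newcommand{\ovls}{\overline{l}_\sigma}
\newcommand{\Sth}{S_{\tau h}}
\newcommand{\Vth}{V^{0,1}_{\tau h}}
\newcommand{\vth}{\varphi_{\tau h}}
\newcommand{\dth}{d_{\tau h}}
\newcommand{\jh}{\hat{\jmath}_\sigma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Discrete controls for a non-smooth PDE-ODE system]{A short convergence proof for the space-time finite element approximation of a non-smooth optimal control problem governed by a PDE-ODE system}
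\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holtmannsp\"otter and R\"osch proved that strict local minimizers of a non-smooth optimal control problem for a simplified damage model are limits of local minimizers of its dG(0)cG(1) discretization. We give a short proof of this theorem in their setting: a convex polygonal or polyhedral domain, controls in $H^1(0,T;L^2(\Omega))$ vanishing at $t=0$, and an initial state in $L^2(\Omega)$. The convergence is uniform in time with values in $L^2(\Omega)$. The proof rests on one monotonicity estimate and on the observation that the discrete problem is a variational discretization. For initial states in $H^s(\Omega)$, $0\le s<\frac32$, an elementary inequality for second differences gives the state error $\mathcal O(\tau+h^s)$. Under quadratic growth, it also gives the error $\mathcal O(\tau^{1/2}+h^{s/2})$ for the discrete minimizers that we construct. For initial states in $H^2(\Omega)$, both rates hold with $s=\frac32$.
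\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the finite element approximation of the problem of minimizing
\[
\frac12\|\varphi-\varphi_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac12\|d-d_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac{\alpha_l}{2}\|\partial_t l\|^2_{L^2(0,T;L^2(\Omega))}
\]
over controls $l\in H^1(0,T;L^2(\Omega))$ with $l(0)=0$, where the states $\varphi$ and $d$ solve
\begin{alignat}{2}
-\alpha\Delta\varphi+\beta\varphi&=\beta d+l, &\qquad \varphi|_{\partial\Omega}&=0,\label{eq:pde}\\
\partial_t d&=\tfrac1\delta\max\{\beta(\varphi-d)-r,0\}, &\qquad d(0)&=d_0,\label{eq:ode}
\end{alignat}
in $(0,T)\times\Omega$ and $\Omega$ is a convex polygon or polyhedron. The system is a reduced form of a gradient enhanced damage model. Holtmannsp\"otter and R\"osch \cite{HR} discretize the states and the control by functions that are piecewise constant in time and continuous and piecewise linear in space. Their main result, \cite[Theorem 4.9]{HR}, says that every strict local minimizer $\ovl$ in the sense of $L^2(0,T;L^2(\Omega))$ is the limit in that space of discrete local minimizers. The argument passes through a semidiscrete state equation, two dual problems, an auxiliary discrete ODE and the spatial regularity of the semidiscrete solution.

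Our aim is a proof that needs none of these. It has two ingredients.
\begin{enumerate}
\item After elimination of $\varphi$, the scheme is the implicit Euler method for an operator that is monotone in a suitable inner product. One stability estimate therefore gives uniqueness, continuity and the error bound.
\item The discrete cost extends to the whole control space in such a way that its local minimizers are automatically discrete. This extension converges to the exact cost uniformly on bounded sets. The localized discrete minimizers thus form a minimizing family for the exact problem, and such a family converges strongly.
\end{enumerate}
The result is Theorem~\ref{thm:main}. It holds for $d_0\in L^2(\Omega)$, needs strict local optimality only in the $H^1(0,T;L^2(\Omega))$ topology, and gives convergence uniformly in time.

We also reprove the rates of \cite{HR}, which require $d_0\in H^s(\Omega)$ with $s<\frac32$, and we reach $s=\frac32$ if $d_0\in H^2(\Omega)$. The state error is $\mathcal O(\tau+h^s)$ (Theorem~\ref{thm:state}). Under quadratic growth, the control error is $\mathcal O(\tau^{1/2}+h^{s/2})$ (Theorem~\ref{thm:rate}). The latter bound covers the minimizers constructed here and those constructed in \cite{HR}. We do not claim it for arbitrary discrete local minimizers; see Remark~\ref{rem:selection}.

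We turn to earlier work. The closest is \cite{HR}, and we know of no other proof of its main theorem. From it we take the piecewise affine reconstruction of a discrete control and the projection used to compare costs. Variational discretization is due to Hinze \cite{Hi}. For the linear version of \eqref{eq:pde}--\eqref{eq:ode} with an $L^2$ control cost, its equivalence with the full discretization was noted by Holtmannsp\"otter, R\"osch and Vexler \cite{HRV}. Localization to a ball is a standard device, see Casas and Tr\"oltzsch \cite{CT}. So is the derivation of rates from quadratic growth, see Meyer and Thoma \cite{MT}. The nonexpansiveness of implicit Euler steps for monotone operators is classical \cite{Br}.

The spatial rate in \cite{HR} relies on the boundedness of $v\mapsto\max\{v,0\}$ on $H^s$ for $s<\frac32$. That theorem goes back to Bourdaud and Meyer \cite{BM} and Oswald \cite{Os}; see also \cite{RS}, the proof by fractional Hardy inequalities in \cite{Li}, and Savar\'e's result \cite{Sa} for functions whose second derivatives are measures. We do not use it. Convexity bounds the second differences of $d$ from below, and Lemma~\ref{lem:onesided} turns this into a two-sided bound by a comparison of scales in the style of Marchaud's inequality. We have not seen that lemma in this form.

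Section~\ref{sec:state} fixes the setting, Section~\ref{sec:num} analyzes the discrete state equation, and Section~\ref{sec:control} treats the control problem. Subsection~\ref{sec:rates} is needed only for the rates and plays no role in the main theorem.

\section{Setting and properties of the state equation}\label{sec:state}

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded convex polygon or polyhedron, and let $I=(0,T)$. We fix $\alpha,\beta,\delta,r>0$ and $d_0\in H:=L^2(\Omega)$. The inner product and norm of $H$ are $(\cdot,\cdot)$ and $\|\cdot\|$. The norm of $L^2(I;H)$, and of $L^2(I;H)^2$, is $\|\cdot\|_{\ito}$. The control space is the Hilbert space
\[
L:=\{l\in H^1(I;H): l(0)=0\},\qquad \|l\|_L:=\|\partial_t l\|_{\ito},
\]
in which $\|l(t)\|\le\sqrt T\|l\|_L$. Constants $C$ never depend on the discretization. In Sections~\ref{sec:state} and~\ref{sec:num} they do not depend on $d_0$ or the controls either.

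Put $g(v):=\delta^{-1}\max\{\beta v-r,0\}$. This function is convex, nondecreasing and Lipschitz continuous with constant $\kappa:=\beta/\delta$, and $g(0)=0$. For $f\in H$, let $Kf\in H^1_0(\Omega)$ solve $-\alpha\Delta u+\beta u=f$. Since $\Omega$ is convex, $K\colon H\to H^2(\Omega)$ is bounded \cite[Theorem 3.2.1.2]{Gr}. In particular, $K$ is compact on $H$. The state equation reads
\begin{equation}\label{eq:state}
\varphi=K(\beta d+l),\qquad \partial_t d=g(\varphi-d),\qquad d(0)=d_0 .
\end{equation}

\begin{lemma}\label{lem:S}
For $l\in L^2(I;H)$, problem \eqref{eq:state} has a unique solution $S(l)=(\varphi,d)$, and
\begin{equation}\label{eq:apriori}
\|\varphi\|_{L^2(I;H^2(\Omega))}+\|d\|_{H^1(I;H)}\le C\{\|d_0\|+\|l\|_{\ito}\}.
\end{equation}
If $l_n\rightharpoonup l$ in $L$, then $S(l_n)\to S(l)$ in $L^2(I;H)^2$.
\end{lemma}

\begin{proof}
Eliminating $\varphi$ leaves the ODE $\partial_t d=g(Kl+\beta Kd-d)$ in $H$. Its right-hand side is globally Lipschitz continuous in $(Kl,d)$ and vanishes at $(0,0)$. The Picard--Lindel\"of theorem and Gronwall's inequality give existence, uniqueness, \eqref{eq:apriori} and
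\[
\|S(l_n)-S(l)\|_{\ito}\le C\|K(l_n-l)\|_{\ito}.
\]
If $l_n\rightharpoonup l$ in $L$, then $l_n(t)\rightharpoonup l(t)$ in $H$ for every $t$, with a uniform bound. The right-hand side tends to zero by compactness of $K$ and dominated convergence.
\end{proof}

\section{Numerical analysis of the state equation}\label{sec:num}

\subsection{The scheme and its stability}

Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $\tau_m=t_m-t_{m-1}$ and $\tau=\max_m\tau_m$. We write $v^m$ for the mean of $v\in L^2(I;H)$ over $I_m$. For $v\in H^1(I;H)$, let $I_\tau v$ be the function equal to $v(t_m)$ on $I_m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Itau}
\|v-I_\tau v\|_{\ito}\le\tau\|\partial_t v\|_{\ito},\qquad
\sup_{0<t\le T}\|(v-I_\tau v)(t)\|\le\sqrt\tau\,\|\partial_t v\|_{\ito}.
\end{equation}

In space we use a shape regular, quasi-uniform family of simplicial meshes of size $h$. Let $X_h$ be the space of continuous piecewise linear functions and $V_h:=X_h\cap H^1_0(\Omega)$. Let $P_h$ and $Q_h$ be the $L^2$-projections onto $X_h$ and $V_h$. The Galerkin approximation $K_hf\in V_h$ of $Kf$ is defined by
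\[
\alpha(\nabla K_hf,\nabla\psi)+\beta(K_hf,\psi)=(f,\psi)\qquad\forall\psi\in V_h,
\]
so that $K_hQ_h=K_h$. We use the standard estimates \cite[Chapters 4 and 5]{BS}
\begin{equation}\label{eq:fem}
\|(K-K_h)f\|\le Ch^2\|f\|\quad(f\in H),\qquad \|v-P_hv\|\le Ch^2\|\nabla^2v\|\quad(v\in H^2(\Omega)).
\end{equation}

For a control $k\in L^2(I;H)$, the dG(0)cG(1) state $\Sth(k)=(\vth,\dth)$ of \cite[(27), (29)]{HR} is piecewise constant in time. Its values are determined by $\dth^0:=P_hd_0$ and
\begin{equation}\label{eq:scheme}
\vth^m=K_h(\beta\dth^m+k^m),\qquad \dth^m-\dth^{m-1}=\tau_mP_h\,g(\vth^m-\dth^m),\qquad m=1,\dots,M.
\end{equation}

\begin{lemma}\label{lem:stab}
For all $\tau$ and $h$, the scheme \eqref{eq:scheme} is uniquely solvable, and $\Sth\colon L^2(I;H)\to L^2(I;H)^2$ is continuous. Let $v^0=P_hd_0$, let $v^1,\dots,v^M\in X_h$ be arbitrary, and set
\[
\psi^m:=K_h(\beta v^m+k^m),\qquad R^m:=v^m-v^{m-1}-\tau_mP_h\,g(\psi^m-v^m).
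\]
Then
\begin{equation}\label{eq:stab}
\max_{1\le m\le M}\big\{\|\psi^m-\vth^m\|+\|v^m-\dth^m\|\big\}\le C\sum_{m=1}^M\|R^m\|.
\end{equation}
\end{lemma}

\begin{proof}
The operator $K_h$ is symmetric and nonnegative on $H$. By Poincar\'e's inequality, its norm is at most $(\beta+\alpha\lambda_1)^{-1}$, where $\lambda_1>0$ is the first Dirichlet eigenvalue of $-\Delta$. Hence $A:=\mathrm{Id}-\beta K_h$ maps $X_h$ onto itself, and $\|v\|_A:=(Av,v)^{1/2}$ is equivalent to $\|v\|$, uniformly in $h$. With $b^m:=K_hk^m$ we have $\vth^m-\dth^m=b^m-A\dth^m$ and $\psi^m-v^m=b^m-Av^m$.

Let $G\ge0$ be the primitive of $g$ with $G(0)=0$. The coercive $C^1$ functional
\[
v\mapsto\tfrac12\|v-\dth^{m-1}\|_A^2+\tau_m\int_\Omega G(b^m-Av)\,dx
\]
has a minimizer on $X_h$. Its Euler equation is the second equation of \eqref{eq:scheme}, tested with $AX_h=X_h$. This proves existence.

The differences $e^m:=v^m-\dth^m$ satisfy $e^0=0$ and
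\[
e^m=e^{m-1}+R^m+\tau_mP_h\big[g(b^m-Av^m)-g(b^m-A\dth^m)\big].
\]
Test with $Ae^m\in X_h$. The last term contributes a nonpositive amount because $g$ is nondecreasing. Thus $\|e^m\|_A\le\|e^{m-1}\|_A+\|R^m\|_A$. Summation and $\psi^m-\vth^m=\beta K_he^m$ give \eqref{eq:stab}, and with it uniqueness. Finally, if $v$ is the second component of $\Sth(\tilde k)$, then $\|R^m\|\le\kappa\tau_m\|K_h(k^m-\tilde k^m)\|$, and continuity follows.
\end{proof}

\begin{proposition}\label{prop:error}
Let $l\in L^2(I;H)$ and $(\varphi,d)=S(l)$, and let $k\in L^2(I;H)$ be constant in time on each $I_m$. Then
\[
\|S(l)-\Sth(k)\|_{\ito}\le C\big\{\|l-k\|_{\ito}+\|d-P_hd\|_{\ito}+(\tau+h^2)(\|d_0\|+\|l\|_{\ito})\big\}.
\]
\end{proposition}

\begin{proof}
Put $v:=P_hI_\tau d$ and $\psi:=K_h(\beta v+k)$. By \eqref{eq:Itau} and \eqref{eq:fem},
\begin{align*}
\|d-v\|_{\ito}&\le\|d-P_hd\|_{\ito}+\tau\|\partial_td\|_{\ito},\\
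\|\varphi-\psi\|_{\ito}&\le Ch^2\|\beta d+l\|_{\ito}+C\|d-v\|_{\ito}+C\|l-k\|_{\ito}.
\end{align*}
In view of \eqref{eq:apriori}, both quantities obey the asserted bound. Integrating the ODE over $I_m$ shows that the residuals of $v$ in Lemma~\ref{lem:stab} are
\[
R^m=P_h\int_{I_m}\big[g(\varphi-d)-g(\psi-v)\big]\,dt .
\]
Hence $\sum_m\|R^m\|\le\kappa\sqrt T\,(\|\varphi-\psi\|_{\ito}+\|d-v\|_{\ito})$. Now apply \eqref{eq:stab} and the triangle inequality.
\end{proof}

\subsection{The order of convergence in space}\label{sec:rates}

To obtain a rate, it remains to bound $d-P_hd$. This requires a smoother initial state.

\begin{assumption}\label{ass:reg}
We have $d_0\in H^\nu(\Omega)$ for some $\nu\in[0,\frac32)\cup\{2\}$, and we set $s:=\min\{\nu,\frac32\}$.
\end{assumption}

Write $\|\cdot\|_{\R^N}$ for the norm of $L^2(\R^N)$, $a^\pm:=\max\{\pm a,0\}$, and
\[
D_zw:=w(\cdot+z)-2w+w(\cdot-z),\qquad z\in\R^N .
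\]

\begin{lemma}\label{lem:onesided}
Let $\nu$ and $s$ be as in Assumption~\ref{ass:reg}. If $w\in L^2(\R^N)$ satisfies $\|(D_zw)^-\|_{\R^N}\le\Lambda|z|^\nu$ for all $z$, then
\[
\|D_zw\|_{\R^N}\le C(\Lambda+\|w\|_{\R^N})|z|^s\qquad\text{for all }z,
\]
with $C$ depending only on $\nu$.
\end{lemma}

\begin{proof}
Fix $z\ne0$ and an integer $n\ge1$. Put $p:=(D_zw)^+$, $q:=(D_zw)^-$ and
\[
\Sigma f:=\sum_{|i|<n}(n-|i|)\,f(\cdot+iz).
\]
By telescoping, $D_{nz}w=\Sigma D_zw=\Sigma p-\Sigma q$. The triangle inequality gives $\|\Sigma q\|_{\R^N}\le n^2\|q\|_{\R^N}$. Since $p\ge0$, we may drop the mixed terms in $(\Sigma p)^2$ and obtain
\[
\|\Sigma p\|_{\R^N}^2\ge\sum_{|i|<n}(n-|i|)^2\,\|p\|^2_{\R^N}=\frac{2n^3+n}{3}\|p\|^2_{\R^N}\ge\frac{n^3}{4}\|p\|^2_{\R^N}.
\]
Thus $\frac12n^{3/2}\|p\|_{\R^N}\le\|D_{nz}w\|_{\R^N}+n^2\|q\|_{\R^N}$, and so
\begin{equation}\label{eq:scales}
\|D_zw\|_{\R^N}\le2n^{-3/2}\|D_{nz}w\|_{\R^N}+3\sqrt n\,\Lambda|z|^\nu .
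\end{equation}

If $\nu=s<\frac32$, fix $n$ with $2n^{s-3/2}\le\frac12$. Then $\omega(z):=|z|^{-s}\|D_zw\|_{\R^N}$ satisfies $\omega(z)\le\frac12\omega(nz)+3\sqrt n\Lambda$. Since $\omega(n^iz)\le4|z|^{-s}\|w\|_{\R^N}$ for all $i\ge0$, iteration yields $\omega(z)\le6\sqrt n\Lambda$.

If $\nu=2$, take $n=\lceil1/|z|\rceil$ in \eqref{eq:scales} for $|z|\le1$ and use $\|D_{nz}w\|_{\R^N}\le4\|w\|_{\R^N}$. The case $|z|>1$ is trivial.
\end{proof}

\begin{proposition}\label{prop:approx}
Under Assumption~\ref{ass:reg}, the state $(\varphi,d)=S(l)$ of any $l\in L^2(I;H)$ satisfies
\[
\|d(t)-P_hd(t)\|\le Ch^s\{\|d_0\|_{H^\nu(\Omega)}+\|l\|_{\ito}\},\qquad 0\le t\le T.
\]
\end{proposition}

\begin{proof}
Denote the expression in braces by $\Lambda$. Let $E$ be Stein's linear extension operator \cite[Chapter VI]{St}, which is bounded from $H^\mu(\Omega)$ to $H^\mu(\R^N)$ for $0\le\mu\le2$ (by interpolation for fractional $\mu$). Solve
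\[
\partial_t\tilde d=g(E\varphi-\tilde d),\qquad\tilde d(0)=Ed_0
\]
in $L^2(\R^N)$. Then $\tilde d=d$ on $\Omega$ by uniqueness, and $\|\tilde d(t)\|_{\R^N}\le C\Lambda$ by Gronwall's inequality and \eqref{eq:apriori}.

Fix $z$ and put $u:=E\varphi-\tilde d$. Since $g$ is convex, nondecreasing and Lipschitz continuous,
\[
\partial_tD_z\tilde d=D_z\big(g(u)\big)\ge2g(u+\tfrac12D_zu)-2g(u)\ge-\kappa(D_zu)^- .
\]
Where $D_z\tilde d<0$, we have $D_zu\ge D_zE\varphi$. Therefore $\partial_t(D_z\tilde d)^-\le\kappa|D_zE\varphi|$ almost everywhere, and
\[
(D_z\tilde d(t))^-\le|D_zEd_0|+\kappa\int_0^T|D_zE\varphi(t')|\,dt' .
\]
The symbol of $D_z$ has modulus $4\sin^2(\xi\cdot z/2)\le4|\xi|^\nu|z|^\nu$, so Plancherel's theorem gives $\|D_zf\|_{\R^N}\le C|z|^\nu\|f\|_{H^\nu(\R^N)}$. Together with \eqref{eq:apriori}, this shows that $w:=\tilde d(t)$ satisfies $\|(D_zw)^-\|_{\R^N}\le C\Lambda|z|^\nu$. By Lemma~\ref{lem:onesided}, $\|D_zw\|_{\R^N}\le C\Lambda|z|^s$.

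We conclude by the usual smoothing argument. Let $\chi$ be a smooth even function with support in the unit ball and integral one. Put $\chi_h:=h^{-N}\chi(\cdot/h)$ and $w_h:=\chi_h*w$. The second derivatives of $\chi_h$ are even and have integral zero, so
\[
w_h-w=\frac12\int\chi_h(z)\,D_zw\,dz,\qquad\nabla^2w_h=\frac12\int\nabla^2\chi_h(z)\,D_zw\,dz .
\]
By \eqref{eq:fem}, $\|d(t)-P_hd(t)\|\le\|w-w_h\|+Ch^2\|\nabla^2w_h\|\le C\Lambda h^s$.
\end{proof}

The following consequence contains \cite[Theorem 3.16]{HR}.

\begin{theorem}\label{thm:state}
Under Assumption~\ref{ass:reg}, for all $l\in H^1(I;H)$ and all $\tau$ and $h$,
\[
\|S(l)-\Sth(l)\|_{\ito}\le C(\tau+h^s)\{\|d_0\|_{H^\nu(\Omega)}+\|l\|_{H^1(I;H)}\}.
\]
\end{theorem}

\begin{proof}
Let $k=l^m$ on $I_m$. Then $\Sth(k)=\Sth(l)$ and $\|l-k\|_{\ito}\le\|l-I_\tau l\|_{\ito}$. Combine \eqref{eq:Itau} with Propositions~\ref{prop:error} and~\ref{prop:approx}.
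\end{proof}

\section{Approximation of the optimal control problem}\label{sec:control}

\subsection{The continuous and the discrete problem}

Fix $\alpha_l>0$ and $y_d=(\varphi_d,d_d)\in L^2(I;H)^2$. The reduced problem is
\[
(P)\qquad\min_{l\in L}\ j(l):=F(l)+\frac{\alpha_l}2\|l\|_L^2,\qquad F(l):=\frac12\|S(l)-y_d\|^2_{\ito}.
\]
We call $\ovl$ a \emph{strict local solution} if $j(\ovl)<j(l)$ for all $l\ne\ovl$ in some ball of $L$ around $\ovl$. Since $\|l\|_{\ito}\le T\|l\|_L$, this includes the strict local solutions in the sense of $L^2(I;H)$ considered in \cite{HR}.

By Lemma~\ref{lem:S}, $F$ is weakly sequentially continuous. Hence $j$ is weakly sequentially lower semicontinuous, and
\begin{equation}\label{eq:RR}
l_n\rightharpoonup l\ \text{ in }L\quad\text{and}\quad\limsup_{n}j(l_n)\le j(l)\qquad\Longrightarrow\qquad l_n\to l\ \text{ in }L,
\end{equation}
because the hypotheses force $\limsup_n\|l_n\|_L\le\|l\|_L$.

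Let $\sigma=(\tau,h)$, and let $\Vth$ consist of the $V_h$-valued functions that are constant on each $I_m$. With the convention $k^0:=0$, the discrete problem of \cite{HR} is
\[
(P_\sigma)\qquad\min_{k\in\Vth}\ j_\sigma(k):=\frac12\|\Sth(k)-y_d\|^2_{\ito}+\frac{\alpha_l}2\sum_{m=1}^M\tau_m^{-1}\|k^m-k^{m-1}\|^2 .
\]
It has a global solution, since $j_\sigma$ is continuous and coercive on a finite-dimensional space.

Let $W_\sigma\subset L$ be the subspace of $V_h$-valued functions that are affine in time on each $I_m$. The map $I_\tau\colon W_\sigma\to\Vth$ is a linear bijection. On all of $L$ we define
\[
\jh(l):=F_\sigma(l)+\frac{\alpha_l}2\|l\|_L^2,\qquad F_\sigma(l):=\frac12\|\Sth(I_\tau l)-y_d\|^2_{\ito}.
\]
Then $\jh(l)=j_\sigma(I_\tau l)$ for $l\in W_\sigma$.

\begin{lemma}\label{lem:var}
The functional $F_\sigma$ is weakly continuous on $L$. If $l$ is a local minimizer of $\jh$ in $L$, then $l\in W_\sigma$, and $I_\tau l$ is a local solution of $(P_\sigma)$.
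\end{lemma}

\begin{proof}
For $l\in L$, let $\Pi l\in W_\sigma$ have the nodal values $Q_hl(t_m)$. On $I_m$ we have $\partial_t\Pi l=Q_h(\partial_tl)^m$, so $\Pi$ is the orthogonal projection of $L$ onto $W_\sigma$. Since $K_hQ_h=K_h$, the scheme \eqref{eq:scheme} gives $F_\sigma=F_\sigma\circ\Pi$. As $F_\sigma$ is continuous and $\Pi$ has finite rank, $F_\sigma$ is weakly continuous. Moreover,
\begin{equation}\label{eq:pyth}
\jh\big(\Pi l+\theta(l-\Pi l)\big)=\jh(\Pi l)+\frac{\alpha_l}2\theta^2\|l-\Pi l\|_L^2,\qquad\theta\in\R .
\end{equation}
This has a local minimum at $\theta=1$ only if $l=\Pi l$. The last claim follows because $\jh=j_\sigma\circ I_\tau$ on $W_\sigma$.
\end{proof}

\begin{lemma}\label{lem:unif}
For every bounded set $B\subset L$,
\[
\varepsilon_\sigma(B):=\sup_{l\in B}|j(l)-\jh(l)|\to0\qquad\text{as }\sigma\to(0,0).
\]
Under Assumption~\ref{ass:reg}, $\varepsilon_\sigma(B)\le C(\tau+h^s)$, where $C$ depends on $B$ and the data.
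\end{lemma}

\begin{proof}
For $l\in B$ and $(\varphi,d)=S(l)$, Proposition~\ref{prop:error} and \eqref{eq:Itau} give
\[
\|S(l)-\Sth(I_\tau l)\|_{\ito}\le C\{\tau+h^2+\|d-P_hd\|_{\ito}\}.
\]
By \eqref{eq:apriori} and this estimate, both states are uniformly bounded. Hence $|F(l)-F_\sigma(l)|$ satisfies a bound of the same form. By Lemma~\ref{lem:S}, the functions $d$ arising from $l\in B$ form a relatively compact subset of $L^2(I;H)$. The contractions $P_h$ converge strongly to the identity on that space, by \eqref{eq:fem} and density, and therefore uniformly on this subset. This proves the first claim. The second follows from Proposition~\ref{prop:approx}.
\end{proof}

\subsection{Convergence and error estimates for the controls}

The following theorem contains \cite[Theorem 4.9]{HR}.

\begin{theorem}\label{thm:main}
Let $d_0\in L^2(\Omega)$, and let $\ovl$ be a strict local solution of $(P)$. For every $\sigma$ there is a local solution $\ovls\in\Vth$ of $(P_\sigma)$ such that, as $\sigma\to(0,0)$,
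\[
\sup_{0<t\le T}\|\ovls(t)-\ovl(t)\|\to0\qquad\text{and}\qquad j_\sigma(\ovls)\to j(\ovl).
\]
In particular, $\ovls\to\ovl$ in $L^2(I;H)$. The functions $l_\sigma\in W_\sigma$ with $I_\tau l_\sigma=\ovls$ converge to $\ovl$ in $L$, and for small $\sigma$
\begin{equation}\label{eq:compare}
j_\sigma(\ovls)\le\jh(\ovl).
\end{equation}
\end{theorem}

\begin{proof}
Let $B$ be a closed ball of $L$ around $\ovl$ on which $\ovl$ is the only minimizer of $j$. By Lemma~\ref{lem:var}, $\jh$ is weakly lower semicontinuous, so it has a minimizer $l_\sigma$ on $B$. With $\varepsilon_\sigma=\varepsilon_\sigma(B)$,
\begin{equation}\label{eq:chain}
j(l_\sigma)\le\jh(l_\sigma)+\varepsilon_\sigma\le\jh(\ovl)+\varepsilon_\sigma\le j(\ovl)+2\varepsilon_\sigma .
\end{equation}
Along any sequence $\sigma\to(0,0)$, a subsequence of $l_\sigma$ converges weakly to some $\tilde l\in B$. By \eqref{eq:chain} and Lemma~\ref{lem:unif}, $j(\tilde l)\le j(\ovl)$, so $\tilde l=\ovl$. By \eqref{eq:RR}, the convergence is strong. Hence $l_\sigma\to\ovl$ in $L$ for the whole family.

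For small $\sigma$, the point $l_\sigma$ is thus interior to $B$. By Lemma~\ref{lem:var}, it belongs to $W_\sigma$, and $\ovls:=I_\tau l_\sigma$ is a local solution of $(P_\sigma)$. Its cost $j_\sigma(\ovls)=\jh(l_\sigma)$ satisfies \eqref{eq:compare} and tends to $j(\ovl)$ by \eqref{eq:chain} and $j(\ovl)\le j(l_\sigma)$. Finally, \eqref{eq:Itau} gives
\[
\sup_{0<t\le T}\|\ovls(t)-\ovl(t)\|\le\sqrt\tau\,\|l_\sigma\|_L+\sqrt T\,\|l_\sigma-\ovl\|_L\to0 .
\]
For the remaining $\sigma$, take any global solution of $(P_\sigma)$.
\end{proof}

For a rate we use the growth condition of \cite[Assumption 4.3]{HR}: there are $\gamma,\rho>0$ with
\begin{equation}\label{eq:growth}
\gamma\|l-\ovl\|_{\ito}^2\le j(l)-j(\ovl)\qquad\text{whenever }\|l-\ovl\|_L<\rho .
\end{equation}
It implies that $\ovl$ is a strict local solution.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:reg} and \eqref{eq:growth} hold. Let $\ovls\in\Vth$ converge to $\ovl$ in $L^2(I;H)$ and satisfy \eqref{eq:compare} for small $\sigma$, as the local solutions of Theorem~\ref{thm:main} do. Then, for small $\sigma$,
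\[
\|\ovl-\ovls\|_{\ito}\le C\big(\tau^{1/2}+h^{s/2}\big)
\]
with $C$ independent of $\tau$ and $h$.
\end{theorem}

\begin{proof}
Let $l_\sigma\in W_\sigma$ satisfy $I_\tau l_\sigma=\ovls$. By \eqref{eq:compare} and Lemma~\ref{lem:unif}, $\frac{\alpha_l}2\|l_\sigma\|_L^2\le\jh(\ovl)\le C$. So $\ovl$ and the $l_\sigma$ lie in a bounded set $B\subset L$, and \eqref{eq:chain} holds for this set. By \eqref{eq:Itau}, $\|l_\sigma-\ovls\|_{\ito}\le C\tau$. Hence $l_\sigma\to\ovl$ in $L^2(I;H)$, therefore weakly in $L$, and by \eqref{eq:RR} strongly in $L$. For small $\sigma$, \eqref{eq:growth}, \eqref{eq:chain} and Lemma~\ref{lem:unif} now yield
\[
\gamma\|l_\sigma-\ovl\|^2_{\ito}\le2\varepsilon_\sigma(B)\le C(\tau+h^s),
\]
and the triangle inequality completes the proof.
\end{proof}

\begin{remark}\label{rem:selection}
The rate in \cite[Theorem 4.10]{HR} is worded for any sequence of discrete local minimizers that converges to $\ovl$. Its proof, however, works with the minimizers of $j_\sigma$ on a fixed $L^2(I;H)$-ball around $\ovl$ and uses their minimality there. These satisfy \eqref{eq:compare}. Indeed, $I_\tau\Pi\ovl=Q_hI_\tau\ovl$ lies in the ball for small $\sigma$, and $j_\sigma(I_\tau\Pi\ovl)=\jh(\Pi\ovl)\le\jh(\ovl)$ by \eqref{eq:pyth}. Theorem~\ref{thm:rate} therefore covers them. We do not prove a rate for local minimizers that violate \eqref{eq:compare}. This restriction does not affect Theorem~\ref{thm:main}.
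\end{remark}

\end{document}
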